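# Multi-residual flow pack facets of the single node fixed-charge flow polytope

Claude

*Autonomous unpublished manuscript*

**Abstract**

We generalize Atamtürk's lifted flow pack inequalities by letting each arc of the initial inequality carry its own residual. Under a monotonicity condition, the lifting function has a closed form and is superadditive. With dimension assumptions no stronger than those of the original theorem, we give sufficient facet conditions, which are also necessary when the first of these arcs has the largest capacity. For each $r\ge3$, the class contains $r!$ facets of a polytope with $2r-1$ arcs, none of which is a lifted flow pack inequality, a lifted flow cover inequality or a split cut. If the arcs whose capacity exceeds the residual of the pack and that can use it up have equal capacities, then, under a dimension assumption, the class contains every facet obtained by lifting a one-arc flow pack inequality with flow coefficients at most one.

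## 1. Introduction

Consider a node with inflow arcs $N^+$, outflow arcs $N^-$ and demand $b$. Each arc $i\in N=N^+\cup N^-$ has a capacity $u_i$ and must be opened before it carries flow. The feasible decisions form the single node fixed-charge flow set

$$S=\Big\{x\in\{0,1\}^{N},\ y\in\mathbb R_+^{N}:\ \sum_{i\in N^+}y_i-\sum_{i\in N^-}y_i\le b,\quad y_i\le u_ix_i\ \ \forall i\in N\Big\}.$$

Cuts in fixed-charge networks and rows of bounded mixed 0–1 programs both give relaxations of this form. Explicit facets of $\operatorname{conv}(S)$ therefore supply cutting planes for many problems.

Flow cover inequalities go back to Padberg et al. [11] and Van Roy and Wolsey [13]. Gu et al. [4] lift them with superadditive functions [5,14]. Stallaert [12] describes a complementary class, and Marchand and Wolsey [9] obtain related inequalities from mixed 0–1 knapsack sets. Atamtürk [1] computes the exact lifting function of the flow pack inequalities and shows in his Theorem 2 that the lifted inequalities define facets. Later constructions use mixed-integer rounding [8], mingling [2], valid inequalities for the knapsack polytope [7], and paths of nodes [3]. Wolsey and Yaman [15] describe the convex hull for constant capacities.

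A flow pack inequality is governed by one number, the residual $\mu$ of the pack. Here we allow a different residual on each arc, in the spirit of mixing [6]. The initial inequality is then no longer a facet of the restricted polytope, so the usual lifting argument does not yield facets. We show that lifting nevertheless remains sequence independent, and that a graph on the arcs governs whether a facet results. Theorem 2 of [1] is the case of equal residuals.

In Section 2, we derive the inequalities and their facet conditions, prove a completeness result under an equal capacity assumption, and compare the new facets with earlier classes. In Section 3, we show how to test the facet conditions and how to choose the best residuals for a given pack and a list of arcs sorted by capacity.

## 2. Multi-residual flow pack facets

We write $v(A)=\sum_{i\in A}v_i$, $a^+=\max\{a,0\}$ and $[k]=\{1,\dots,k\}$. As in [1], we assume that $u>0$, and that $b+u(N^-)$ is positive and at least $u_k$ for all $k\in N^-$. Then $\operatorname{conv}(S)$ is full-dimensional.

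Let $C^+\subseteq N^+$ and $C^-\subseteq N^-$ form a *flow pack*, that is, $\mu=b-u(C^+)+u(C^-)>0$. Partition $N^-\setminus C^-$ into $K$ and $L^-$, and put

$$I=(N^+\setminus C^+)\cup C^-,\qquad J=C^+\cup L^-.$$

The *state* of arc $i$ is $(z_i,t_i)=(1-x_i,u_i-y_i)$ if $i\in C^+\cup C^-$, and $(z_i,t_i)=(x_i,y_i)$ otherwise. In these coordinates the balance constraint is

$$t(I)\le\mu+t(J)+t(K).\tag{1}$$

Theorem 2 of [1] assumes that the restriction of $S$ with all arcs of $J$ in state $(0,0)$ is full-dimensional. We use the following consequence of that assumption where indicated.

**(H.1)** $u_i\le\mu+u(K)$ for all $i\in C^-$.

Choose a nonempty set $T\subseteq I$, label it $T=[r]$, and let $L^+=T\cap N^+$ and $D=T\cap C^-$. Give each $i\in T$ a *residual* $m_i\in[\mu,u_i)$, with $m_1=\mu$, and put $\lambda_i=u_i-m_i$. For the proofs we also need weights $a_i\in(0,1]$, with $a_i=1$ for $i\in D\cup\{1\}$. We call

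$$\sum_{i\in L^+}a_i(y_i-m_ix_i)+\sum_{i\in D}\lambda_i(1-x_i)-y(K)\le0\tag{2}$$

a *seed*. It is *admissible* if $a_i\lambda_i\le\lambda_1$ for all $i\in T$. The seed lifted in [1] has $a_i=1$ and $m_i=\mu$ throughout, and it is admissible when a largest arc is listed first.

Let $\pi_i(v)=a_i(\min\{v,u_i\}-m_i)^+$, and for $\tau\ge0$ define

$$\psi(\tau)=\max\Big\{\sum_{i\in T}\pi_i(v_i):\ v\ge0,\ v(T)\le\mu+\tau\Big\},\qquad\phi(\tau)=\tau-\psi(\tau).\tag{3}$$

Every lifting of (2) with the arcs of $J$ can be written with linear functions $g_j$ as

$$\sum_{i\in L^+}a_i(t_i-m_iz_i)+\sum_{i\in D}\lambda_iz_i-t(K)+\sum_{j\in J}\big(g_j(z_j,t_j)-t_j\big)\le0.\tag{4}$$

**Proposition 1.** *Let the seed be admissible. Then $\phi$ is superadditive on $\mathbb R_+$, and (4) is valid for $S$ if $g_j(z_j,t_j)\le\phi(t_j)$ for every state of every $j\in J$. Under (H.1), this condition holds whenever (4) is valid at those points of $S$ where at most one arc of $J$ has a nonzero state.*

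**Proof.** The functions $\pi_i$ and $\psi$ are nondecreasing and 1-Lipschitz. Moreover, $\psi(\tau)=\tau$ on $[0,\lambda_1]$. Hence $\psi(\tau+\tau')\le\psi(\tau)+\psi(\tau')$ if $\min\{\tau,\tau'\}\le\lambda_1$.

Let $\tau,\tau'>\lambda_1$, and let $v$ be optimal for $\tau+\tau'$. Admissibility gives $\pi_1\ge\pi_i$ for all $i$. After exchanging $v_1$ with another coordinate if necessary, and truncating it at $u_1$, we may assume that $v_1=\mu+g$ with $0<g\le\lambda_1$. Represent the other $v_i$ by nonoverlapping intervals in $[0,\tau+\tau'-g]$, and call $[\tau-g,\tau]$ the gap. The parts to the left of the gap, together with $v_1$, form a feasible solution for $\tau$. The parts to its right, together with $v_1$, form one for $\tau'$.

If no interval contains the gap, no arc other than arc 1 is used in both solutions. Removing the gap loses at most $g$, and the second use of arc 1 gains $g$.

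If the interval of arc $k$ contains the gap and extends beyond it by $s$ and $s'$, remove arc $k$ and give these amounts to arc 1 in the two solutions. Nothing is lost, because

$$\min\{g+s,\lambda_1\}+\min\{g+s',\lambda_1\}\ge g+\min\{g+s+s',\lambda_1\}\ge\pi_1(v_1)+\pi_k(v_k).$$

Thus $\psi$ is subadditive and $\phi$ is superadditive.

The term of $i\in T$ in (2) is at most $\pi_i(t_i)$. By (1), the left-hand side of (2) is therefore at most

$$\psi(t(J)+t(K))-t(K)\le\psi(t(J))\le\sum_{j\in J}\psi(t_j),$$

which proves validity.

For the last statement, it suffices to show that the left-hand side of (2) attains $\psi(\tau)$ when $t(J)=\tau$. Each $\pi_i$ is convex on $[0,u_i]$, so (3) has an optimal solution $v\le u$ with at most one coordinate strictly between its bounds. Reset $v_i$ to zero if $v_i\le m_i$. For $v_i>0$, use the state $(1,v_i)$ if $i\in L^+$ and $(1,u_i)$ if $i\in D$. If the intermediate coordinate belongs to $D$, send $u_i-v_i<\lambda_i\le u(K)$ units through $K$. The resulting point has the required value. $\square$

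The bound $\lambda_1$ in the definition of admissibility cannot be raised. With unit weights, $(m_1,\lambda_1)=(1,1)$ and $(m_2,\lambda_2)=(3,1+\varepsilon)$, where $0<\varepsilon\le1$, we get $\psi(6)=2+\varepsilon>2\psi(3)$.

### 2.1. Lifting multi-residual flow pack inequalities

In this subsection all weights equal one, and

$$\mu=m_1\le m_2\le\dots\le m_r,\qquad\lambda_1\ge\lambda_2\ge\dots\ge\lambda_r>0.\tag{5}$$

For instance, one may sort $T$ by nonincreasing capacity and choose any nondecreasing residuals with $m_1=\mu$ and $m_r<u_r$. Other orders are allowed as well.

From (3) we have $\psi(\tau)=\max_{A\subseteq T}\big(\min\{u(A),\mu+\tau\}-m(A)\big)$. Therefore

$$\phi(\tau)=\min_{A\subseteq T}c(A,\tau),\qquad c(A,\tau)=\max\{m(A)-\mu,\ \tau-\lambda(A)\}.\tag{6}$$

In terms of the *excess* $\delta(A,\tau)=u(A)-\mu-\tau$, we have $c(A,\tau)=m(A)-\mu+(-\delta(A,\tau))^+$.

By (5), replacing an element of $A$ by one of lower index does not increase $c$. So the minimum in (6) is attained by a prefix. Let $w_k=u([k])$. If $w_{k-1}\le\mu+\tau\le w_k$, the best prefix is $[k-1]$ or $[k]$, and if $\mu+\tau\ge w_r$, it is $T$. This gives

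$$\phi(\tau)=\sum_{k=1}^r\min\{m_k,(\mu+\tau-w_{k-1})^+\}+(\mu+\tau-w_r)^+-\mu.\tag{7}$$

As in [1,4], the coefficients of an arc $j\in L^-$ come from the convex envelope of $\phi$ on $[0,u_j]$. The *nodes* of $j$ are $0$, $u_j$, and the numbers $w_k-\mu<u_j$ with $k\ge1$. Between consecutive nodes $\phi$ is concave, and its chords have the following slopes:

- $0$ on the first interval;
- $m_k/u_k$ on a complete interval $[w_{k-1}-\mu,w_k-\mu]$ with $k\ge2$;
- $\min\{\rho,m_k\}/\rho>m_k/u_k$ if $u_j$ cuts that interval to length $\rho<u_k$;
- $1$ beyond $w_r-\mu$.

These slopes are nondecreasing by (5), so the chords form the convex envelope. Let $G_j$ be the set of pairs $(\alpha,\beta)$ such that $(\alpha+1)\tau+\beta$ is one of the chords. For $(\alpha_j,\beta_j)\in G_j$, $j\in L^-$, the *lifted multi-residual flow pack inequality* is

$$\begin{aligned}&\sum_{j\in C^+}\big(y_j+\phi(u_j)(1-x_j)\big)+\sum_{i\in L^+}(y_i-m_ix_i)+\sum_{i\in D}(u_i-m_i)(1-x_i)\\&\qquad+\sum_{j\in L^-}(\alpha_jy_j+\beta_jx_j)-\sum_{j\in K}y_j\le\sum_{j\in C^+}u_j.\end{aligned}\tag{8}$$

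This is (4) with $g_j=\phi(u_j)z_j$ for $j\in C^+$ and $g_j=(\alpha_j+1)t_j+\beta_jz_j$ for $j\in L^-$.

To state the facet conditions, we record where the lifted terms touch $\phi$. Put

$$W_j=\{u_j\}\quad(j\in C^+),\qquad W_j=\{\tau\in[0,u_j]:g_j(1,\tau)=\phi(\tau)\}\quad(j\in L^-).$$

A pair $(A,\tau)$ is *tight* if $\tau\in\{0\}\cup\bigcup_{j\in J}W_j$ and $c(A,\tau)=\phi(\tau)$. Define a graph $\Gamma$ on $T\cup\{0\}$ by comparing tight pairs $(A,\tau)$ and $(A',\tau)$ with the same $\tau$. Join $i$ and $i'$ if $A'$ arises from $A$ by replacing $i$ with $i'$. Join $0$ and $i$ if $A'$ arises from $A$ by adding $i$.

Let $T_0=\{i\in T:m_i=\mu\}$. The pairs $(\emptyset,0)$ and $(\{i\},0)$, $i\in T_0$, are always tight. When $C^+=\emptyset$ we need one more dimension assumption, adapted from Proposition 1 of [1].

**(H.2)** If $C^+=K=\emptyset$, then $|T_0|=1$. If $C^+=\emptyset$ and $|K|\ge2$, then some $i\in T_0$ belongs to $L^+$ or has $\lambda_i<u(K)$.

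**Theorem 2.** *Let the residuals satisfy (5). Then (8) is valid for $S$. Under (H.1) and (H.2), it is facet-defining for $\operatorname{conv}(S)$ if*

1. *$\Gamma$ is connected;*
2. *for each $i\in L^+$, some tight pair has $i\in A$ and $\delta(A,\tau)>0$;*
3. *for each $i\in C^-\setminus D$, some tight pair has $\delta(A,\tau)\le-u_i$.*

*If in addition $\lambda_i<\lambda_1$ for all $i\in T\setminus T_0$, in particular if $u_1=\max_{i\in T}u_i$, then these conditions are also necessary.*

**Proof.** Validity follows from Proposition 1. Let $F$ be the set of points of $S$ that satisfy (8) with equality.

*Points of $F$.* For a point of $S$, let $A=\{i\in T:z_i=1\}$ and

$$e=\mu+t(J\cup K)-u(A)+\sum_{i\in A\cap L^+}(u_i-t_i).\tag{9}$$

By (1), $e\ge t(I\setminus T)\ge0$. Inequality (8) reads $\sum_{j\in J}g_j\le m(A)-\mu+e$.

Call a point of $S$ *simple* if $z_j=1$ for at most one $j\in J$. Let $\tau=t_j$ for this arc, and $\tau=0$ if there is none. At a simple point, $\sum_jg_j\le\phi(\tau)$ and $e\ge(-\delta(A,\tau))^+$. Hence

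$$\text{at a simple point of }F,\quad(A,\tau)\text{ is tight and }e=(-\delta(A,\tau))^+.\tag{10}$$

Conversely, let $(A,\tau)$ be tight with excess $\delta$. Put any one arc $j$ with $\tau\in W_j$ in state $(1,\tau)$; for $\tau=0$ we may also use no arc. Put each $i\in A$ in state $(1,u_i)$, and all other arcs in state $(0,0)$. If $\delta\le0$, this is a point of $F$.

If $\delta>0$, then $\delta\le\lambda_i$ for all $i\in A$, since otherwise deleting $i$ would lower $c$. We obtain a point of $F$ by subtracting $\delta$ from $t_i$ for any one $i\in A\cap L^+$. If $A$ meets $D$, then by (H.1) we also obtain one by sending $\delta$ through $K$. We call all these points *realizations* of $(A,\tau)$.

*Sufficiency.* The point $(z,t)=0$ lies in $F$. Suppose that $\sum_{i\in N}(\xi_it_i+\eta_iz_i)=0$ on $F$. We show that this equation is a multiple of (8). Below, $\varepsilon>0$ is small.

Changing the state of a single arc keeps us in $F$ in the following cases. The states $(1,0)$ and $(1,\varepsilon)$ give $\xi_i=\eta_i=0$ for $i\in N^+\setminus(C^+\cup L^+)$. The state $(0,\varepsilon)$ gives $\xi_i=0$ for $i\in C^-$. The state $(1,0)$ gives $\eta_j=0$ for $j\in K$.

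Let $Z=C^+\cup K$, and keep the arcs of $Z$ open. For $i\in T_0\cap L^+$ and $j\in Z$, compare the point of $F$ having $t_i=\mu$ with the one having $t_i=\mu+\varepsilon$ and $t_j=\varepsilon$. This gives $\xi_i=-\xi_j$.

If $T_0\cap L^+=\emptyset$ and $|Z|\ge2$, then (H.1) and (H.2) provide $i\in T_0\cap D$ with $\lambda_i<u(Z)$. Closing $i$ and distributing $t(Z)=\lambda_i$ arbitrarily gives points of $F$, so $\xi$ is again constant on $Z$. If $Z=\emptyset$, then $T_0=\{1\}\subseteq L^+$. In every case, after subtracting a multiple of (8), we may assume that $\xi=0$ on $Z\cup(T_0\cap L^+)$.

Let $i\in L^+$, and take a tight pair as in condition 2. If $A$ meets $D$, compare the realization that reduces $t_i$ with one that uses $K$. This gives $\xi_i=0$. Otherwise $A\subseteq L^+$. The set $A$ contains some $i'\in T_0$, since otherwise replacing one of its elements by arc 1 would lower $c$. Comparing the realizations that reduce $t_i$ and $t_{i'}$ gives $\xi_i=\xi_{i'}=0$.

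A realization of a tight pair now gives $\eta(A)+\xi_j\tau+\eta_j=0$, or $\eta(A)=0$ if it uses no arc of $J$. With $\eta_0=0$, it follows that $\eta$ takes equal values at the ends of each edge of $\Gamma$. By condition 1, $\eta=0$ on $T$.

Hence $\xi_j\tau+\eta_j=0$ for all $\tau\in W_j$. For $j\in C^+$ this gives $\eta_j=0$. For $j\in L^-$ it gives $\xi_j=\eta_j=0$, because $|W_j|\ge2$. Finally, an arc $i\in C^-\setminus D$ can be closed in a realization of the pair in condition 3 without leaving $F$. So $\eta_i=0$, and all coefficients vanish.

*Necessity.* Suppose that a linear function $h(z,t)$ vanishes at the simple points of $F$. The simple points form a finite union of polytopes. By checking their vertices, we see that (8) remains valid at all simple points when $\varepsilon h$ is added to its left-hand side and $|\varepsilon|$ is small. If the perturbed inequality has the form (4) with an admissible seed, it is valid for all of $S$ by Proposition 1.

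For each failed condition, we use this observation to find a nonzero $h$ that vanishes on $F$ and does not involve arc 1. Then (8) cannot define a facet.

If condition 3 fails for $i$, then $u_i>\mu$. By (10) and $e\ge t(I\setminus T)$, the function $h=z_i$ vanishes at the simple points of $F$. For $\varepsilon>0$, the perturbation adds $i$ to $D$ with $\lambda_i=\varepsilon$, which is admissible. Since $h\ge0$ on $S$, it vanishes on $F$.

If condition 2 fails for $i$, then $m_i>\mu$. By (9) and (10), $h=u_iz_i-t_i$ vanishes at the simple points of $F$. For $\varepsilon>0$, the perturbation gives arc $i$ the weight $1-\varepsilon$ and the residual $(m_i-\varepsilon u_i)/(1-\varepsilon)>\mu$. It leaves $a_i\lambda_i$ unchanged, so it is admissible. Again $h\ge0$ on $S$, so $h$ vanishes on $F$.

If condition 1 fails, let $Q$ be a component of $\Gamma$ that does not contain $0$. Then $Q\cap T_0=\emptyset$. For fixed $\tau$, every tight set can be turned into a tight prefix by replacements along edges of $\Gamma$. At most two prefixes are tight, and they are consecutive, because $c([k],\tau)$ is the maximum of a strictly increasing and a strictly decreasing sequence. Thus $q(\tau)=|A\cap Q|$ is the same for all tight pairs $(A,\tau)$.

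We claim that $q$ agrees with an affine function on $W_j$ for each $j\in L^-$. If the chosen chord has slope 0 or 1, a single prefix is tight throughout $W_j$, and $q$ is constant. Otherwise $W_j$ consists of consecutive nodes, and the claim is trivial if there are two.

If there are more, the list of slopes shows that they are $w_{p-1}-\mu,\dots,w_l-\mu$, where $m_p/u_p=\dots=m_l/u_l$. By (5), the arcs $p,\dots,l$ have equal residuals and equal capacities. For $p\le k<l$, arc $k$ can therefore be replaced by arc $k+1$ in the tight pair $([k],w_k-\mu)$. So these arcs lie in one component of $\Gamma$. The nodes are equally spaced and $q$ has equal increments, which proves the claim.

For each $j\in J$, choose a linear function $q_j(z_j,t_j)$ with $q_j(1,\tau)=q(\tau)$ on $W_j$. By (10) and $q(0)=0$, the function $h=z(Q)-\sum_{j\in J}q_j$ vanishes at the simple points of $F$. Adding $\varepsilon h$ changes $m_i$ to $m_i-\varepsilon$ for $i\in Q$. These arcs have $m_i>\mu$ and $\lambda_i<\lambda_1$, so the seed stays admissible for both signs of $\varepsilon$. Hence $h$ vanishes on $F$. $\square$

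The theorem gives a direct rule for constructing facets: the residual may be raised to any value left over by a lifted arc.

**Corollary 3.** *Assume (5), (H.1), (H.2), and $u_i\le m_r$ for all $i\in C^-\setminus D$. Suppose that whenever $m_k>m_{k-1}$,*

$$m_k=\mu+u_j-w_{k-1}$$

*for some $j\in C^+$, or for some $j\in L^-$ lifted with its last chord. Then (8) is facet-defining for $\operatorname{conv}(S)$.*

**Proof.** For $i\in T$, let $k$ be the first index with $m_k=m_i$. Take $\tau=0$ if $k=1$, and $\tau=u_j$ otherwise. By (7), both $[k-1]$ and $[k-1]\cup\{i\}$ are tight at $\tau$. Their excesses are $-m_i$ and $\lambda_i$. This gives conditions 1 and 2, and the choice $i=r$ gives condition 3. $\square$

Take $m_i=\mu$ for all $i$ and $D=\{i\in C^-:u_i>\mu\}$. Then (8) is the lifted flow pack inequality of [1]. The hypotheses of Theorem 2 of [1] imply (H.1) and (H.2), where Proposition 1 of [1] is applied with the arcs of $L^-$ removed. Corollary 3 thus contains that theorem, apart from the borderline case in which its seed is just the bound $y_i\le u_ix_i$.

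### 2.2. Completeness

We now consider all liftings, sequential or simultaneous, of a seed with $T=\{1\}$. They have the form

$$h_1-y(K)+\sum_{i\in N\setminus(K\cup\{1\})}(\xi_it_i+\eta_iz_i)\le0,\tag{11}$$

where $h_1=y_1-\mu x_1$ for an inflow arc and $h_1=(u_1-\mu)(1-x_1)$ for an outflow arc. The next result places no restriction on the capacities in $J$.

**Theorem 4.** *Assume (H.1) and $u_1=\max_{i\in I}u_i>\mu$. Let (11) define a facet of $\operatorname{conv}(S)$, with $\xi_i\le1$ for the arcs of $N^+\setminus C^+$. Then (11) has the form (4) with an admissible seed. If all arcs $i\in I$ with $u_i>\mu$ have the same capacity, then (11) is one of the inequalities (8).*

**Proof.** For an inflow arc $i\in I\setminus\{1\}$, validity gives $\xi_iv+\eta_i\le0$ for $0\le v\le\min\{\mu,u_i\}$. If $\xi_iu_i+\eta_i\le0$, its term is nonpositive on $S$, and we replace it by zero. Otherwise the term is $a_i(t_i-m_iz_i)$ with $0<a_i\le1$ and $\mu\le m_i<u_i$.

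For $i\in C^-\setminus\{1\}$, validity gives $\xi_i\le0$. Closing $i$ and sending $(u_i-\mu)^+$ through $K$ gives $\xi_iu_i+\eta_i\le(u_i-\mu)^+$. We replace its term by $(\xi_iu_i+\eta_i)^+z_i$.

These replacements do not decrease the left-hand side on $S$. They also preserve validity. Indeed, a new term differs from the old one only where the new term is zero, and resetting an arc of $I$ to $(0,0)$ preserves (1). Since (11) defines a facet and $h_1$ is unchanged, the two inequalities coincide. The seed is admissible because $a_i\lambda_i\le u_i-\mu\le\lambda_1$. This proves the first statement.

Now suppose that all arcs of this seed have capacity $U$. We show that (11) is dominated by an average of inequalities (8). Put $P_i=a_i\lambda_i$, and order $T$ so that $P_1\ge\dots\ge P_r$. For $0\le\rho\le U$, define

$$E_k(\rho)=\max\Big\{0,\ \max_{i\in T}\big(\min\{P_i,P_k\}-a_i(U-\rho)\big)\Big\}.$$

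If $\mu+\tau=(k-1)U+\rho$ with $k\le r$, some optimal solution of (3) gives $U$ to $k-1$ arcs and $\rho$ to one arc $i$. For fixed $i$, the best value is $P([k-1])+\pi_i(\rho)-(P_i-P_k)^+$. Hence

$$\psi(\tau)=P([k-1])+E_k(\rho).\tag{12}$$

For $\mu+\tau\ge rU$, we have $\psi(\tau)=P(T)$.

Each $E_k$ is convex, nondecreasing and piecewise linear, with $E_k(0)=0$ and $E_k(U)=P_k$. Also $E_1(\rho)=(\rho-\mu)^+$. Let $s_k=\min_{i\le k}a_i$. The line $P_k-s_k(U-\rho)$ supports $E_k$ at $U$, so all slopes of $E_k$ are at most $s_k$. Moreover,

$$E_k(\rho)=\max\{E_{k+1}(\rho),\ P_k-s_k(U-\rho)\}.$$

The slopes of $E_{k+1}$ are at most $s_{k+1}\le s_k$, so $E_k-E_{k+1}$ is nondecreasing. Thus $E_k'\ge E_{k+1}'$ almost everywhere.

Let $\theta$ be uniform on $(0,1)$, and let $m_k^\theta$ be the length of the set $\{\rho\in[0,U]:E_k'(\rho)\le\theta\}$. Then $\mu=m_1^\theta\le\dots\le m_r^\theta\le U$. Integrating $E_k'$ over its level sets gives

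$$E_k(\rho)=\mathbb E\,(\rho-m_k^\theta)^+.\tag{13}$$

The arcs in $T^\theta=\{k:m_k^\theta<U\}$, with these residuals and unit weights, satisfy (5). Let $\phi^\theta$ be their function (7). By (7), (12) and (13), $\phi=\mathbb E\,\phi^\theta$.

We compare terms. By (13), $\mathbb E(U-m_k^\theta)=P_k$, so the expected term of $k\in D$ equals its term in (11). The probability $p_k$ that $k\in T^\theta$ is at most $s_k\le a_k$. Since $y_k\le Ux_k$, the expected term of $k\in L^+$ is

$$p_k(y_k-Ux_k)+P_kx_k\ \ge\ a_k(y_k-Ux_k)+P_kx_k=a_k(y_k-m_kx_k).$$

For $j\in J$, Proposition 1 gives $g_j(z_j,t_j)\le\phi(t_j)$. If $j\in C^+$, this implies $g_j\le\phi(u_j)z_j=\mathbb E\,\phi^\theta(u_j)z_j$, since $\phi$ vanishes near zero.

If $j\in L^-$, subdivide $[0,u_j]$ at the points $kU-\mu$. On this subdivision, the chords of each $\phi^\theta$ form its convex envelope, and their averages are the chords of $\phi$. The line $g_j(1,\cdot)$ lies below the convex function formed by these averages. It therefore lies, on $[0,u_j]$, below a convex combination of at most two of them. Use the multipliers of this combination as probabilities for selecting a chord of $\phi^\theta$, independently of $\theta$.

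We have constructed a random inequality (8) that takes finitely many values and whose expectation dominates (11) on $S$. Each value of positive probability is valid, and so holds with equality on the facet. It has the same term $h_1$ as (11), so it coincides with (11). $\square$

### 2.3. Comparison of valid inequalities

The next result shows that the enlargement can be factorial, even when all flow coefficients equal one. A *split cut* is an inequality valid for the linear relaxation of $S$ on both sides of a disjunction $dx\le d_0$ or $dx\ge d_0+1$, with $d$ and $d_0$ integral. Mixed-integer rounding inequalities are split cuts [10].

**Proposition 5.** *Let $r\ge3$ and $N^-=\emptyset$. Let $N^+$ consist of arcs $1,\dots,r$ of capacity $r+1$ and arcs $k'$, $k=2,\dots,r$, of capacity $(k-1)(r+2)$. Let $b=1+\sum_ku_{k'}$. For every permutation $\sigma$ of $[r]$,*

$$y(N)-\sum_{i=1}^r\sigma(i)x_i+\sum_{k=2}^r\Big(\frac{k(k+1)}2-1\Big)(1-x_{k'})\le b-1\tag{14}$$

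*defines a facet of $\operatorname{conv}(S)$. None of these $r!$ inequalities is a lifted flow pack inequality of [1], a lifting of a flow cover inequality from the restriction in which the arcs outside the cover are closed, or a split cut.*

**Proof.** By symmetry, let $\sigma$ be the identity. Take the primed arcs as $C^+$, so that $\mu=1$, and let $m_k=k$. Then $m_k=\mu+u_{k'}-w_{k-1}$ and $\phi(u_{k'})=2+\dots+k$. Corollary 3 shows that (14) defines a facet. Write it as $y(N)-\kappa x\le\gamma$, and note that $0<\kappa_i<u_i$ for all $i$.

In a lifted flow pack inequality with all flow coefficients equal to one, the arcs outside the pack have equal $\kappa_i$. Here this allows at most one unprimed and one primed arc outside the pack. Arc $r'$ would have to be alone, since $\kappa_{r'}>r$. The capacity outside the pack would thus be at most $r^2+r-2$. But it must exceed $u(N)-b=r^2+r-1$.

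A flow cover $C$ with excess $\lambda$ gives $\kappa_i=(u_i-\lambda)^+$ for $i\in C$, so $u_i-\kappa_i$ would be constant on $C$. These differences are $r,r-1,\dots,1$ on the unprimed arcs, and they increase strictly from $r$ on the primed arcs. So $C$ would be a single arc or $\{1,2'\}$. None of these sets has capacity greater than $b$.

Finally, the largest violation of (14) in the linear relaxation at a given $x$ is

$$V(x)=\min\{b,ux\}-\kappa x-\gamma.$$

If (14) were a split cut, $V(x)>0$ would imply $d_0<dx<d_0+1$. Let $x^1$ be the incidence vector of $C^+$, and put $x^k=x^1-\mathbf e_{k'}+\mathbf e_1+\dots+\mathbf e_{k-1}$ for $k\ge2$. The function $V$ vanishes at each $x^k$, where $ux<b$, and at each $x^l+\mathbf e_l$, where $ux>b$. It is therefore positive on the open segment between any $x^k$ and any $x^l+\mathbf e_l$.

After exchanging the sides of the disjunction if necessary, $dx^k=d_0$ and $d(x^k+\mathbf e_k)=d_0+1$ for all $k$. Hence $d_1=d_2=1$ and $d_{3'}=2$. The point $\hat x=x^1+\mathbf e_1-\frac12\mathbf e_{3'}$ then has $d\hat x=d_0$ and $V(\hat x)=\min\{\frac52,\frac12\}>0$, a contradiction. $\square$

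In (14), $r$ arcs of equal capacity receive $r$ different coefficients. For large $r$, this also excludes constructions such as mingling [2], in which the coefficients of an arc depend only on its capacity and on which of a bounded number of roles it is assigned. We do not claim that (8) lies outside the range of general procedures, such as unrestricted lifting or the conversion of arbitrary knapsack inequalities in [7]. Relative to those procedures, the gain is a closed form together with facet conditions.

**Example.** We take the instance of [1] and raise $u_6$ from 2 to 3, so that (H.1) holds:

$$y_1+y_2+y_3+y_4-y_5-y_6-y_7\le3,\qquad u=(6,4,6,8,5,3,12).$$

Let $C^+=\{1\}$, $C^-=\{5\}$, $K=\{6\}$ and $L^-=\{7\}$, so that $\mu=2$. Let $T$ consist of arcs $3,5,2$, in this order. Equal residuals give the three inequalities with the term $y_2-2x_2$ and

$$(\alpha_7,\beta_7)\in\{(-1,0),\ (-\tfrac35,-\tfrac85),\ (-\tfrac13,-4)\}.$$

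Since $\mu+u_7-w_2=3$, Corollary 3 also permits the residuals $2,2,3$. Then $\phi(6)=\phi(9)=2$ and $\phi(12)=5$, and we obtain the additional facet

$$y_1+2(1-x_1)+y_2-3x_2+y_3-2x_3+3(1-x_5)-y_6-7x_7\le6.$$

## 3. Computational aspects

The conditions of Theorem 2 can be tested in polynomial time. If $(A,\tau)$ is tight and $|A|=k$, then $[k]$ is tight at $\tau$, and so is $([k]\setminus\{i\})\cup\{i'\}$ for all $i\in[k]\setminus A$ and $i'\in A\setminus[k]$. By (6), these sets have no smaller excess than $A$ if $\delta(A,\tau)>0$, and no larger excess if $\delta(A,\tau)<0$. Prefixes and their single exchanges therefore determine the components of $\Gamma$ and decide conditions 2 and 3.

It also suffices to examine $\tau=0$, the values $u_j$ for $j\in C^+$, and the nodes in $W_j$ for $j\in L^-$. A set that is tight inside a chord of slope 0 has $\delta\ge-\mu$ and is tight at $0$. A set that is tight inside a chord of slope 1 has $\delta\le0$ and is tight at $u_j$.

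The best residuals for a fractional point can also be found efficiently.

**Proposition 6.** *Fix a flow pack, the sets $K$ and $L^-$, and a list of arcs of $I$ with $u_1\ge\dots\ge u_r>\mu$. Consider all inequalities (8) in which $T$ is an initial segment of this list, in the given order. For a point $(\bar x,\bar y)$ of the linear relaxation, one with the largest left-hand side can be found with $O(|N|^2)$ arithmetic operations.*

**Proof.** Omitting the arcs $k>l$ has the same effect on (7) as setting $m_k=u_k$ for them. For $j\in L^-$ with $\bar x_j>0$, the best value of $g_j$ is $\bar x_j$ times the convex envelope at $\bar y_j/\bar x_j$. This is a nonnegative combination of the values of $\phi$ at two adjacent nodes of the full list. Neither the nodes nor the multipliers depend on the residuals or on $l$.

Thus the best value of $\sum_jg_j$ is $\sum_{\tau\in\Theta}\omega_\tau\phi(\tau)$, with fixed $\omega\ge0$ and $|\Theta|\le2|N|$. By (7), for $T=[l]$ the left-hand side of (8) is a constant depending on $l$, plus $\sum_{k\le l}f_k(m_k)$. Each $f_k$ is piecewise linear, and its breakpoints in $(0,u_k)$ are among the numbers $\mu+\tau-w_{k-1}$ with $\tau\in\Theta$ and $w_{k-1}<\mu+\tau<w_k$. Each $\tau$ contributes such a number for at most one $k$. Let $R$ consist of these $O(|N|)$ numbers and $\mu$.

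Maximize over $l$ and $\mu=m_1\le\dots\le m_l\le u_l$, choosing $l$ as small as possible. Then $m_l<u_l$, since otherwise arc $l$ could be omitted without loss. If a maximal group of equal residuals has a value outside $R$, the objective is locally linear in this value, and hence locally constant by optimality. Lower the value until it reaches $R$ or the preceding group. Repeating this step gives an optimal solution with all residuals in $R$.

A dynamic program over the pairs $(k,m_k)$, with $m_k\in R\cap[\mu,u_k)$, finds such a solution. There are $O(|N|^2)$ pairs, and all values $f_k(m_k)$ can be tabulated in $O(|N|^2)$ time. With running maxima, each pair is then processed in constant time. $\square$

A routine that proposes a lifted flow pack inequality can therefore be followed by this step, which returns a valid inequality that is at least as violated. We have not tested its effect in a branch-and-cut algorithm.
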